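# The least elongation needed for a given change in orientation selectivity, for affine families of receptive fields with single-peaked, frequency-adapted tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the affine Gaussian derivative model, stretching a receptive field changes its orientation selectivity by a known amount. This paper determines how much stretching is needed when the model is left open. The cell may be any linear or non-linear operator. We assume that its orientation selectivity curve is bounded and has a single peak, and that the frequency of the probing sine wave is optimized for each orientation.

Under these assumptions, we find the exact infimum of the elongation of an affine transformation that changes the resultant length of the curve from $a$ to $b$, where $0<a<b<1$. Its logarithm is the hyperbolic distance between two level sets of an elementary function. The extremal shape, approached by the curves of smooth linear receptive fields, is a plateau with a spike at one edge. The infimum lies between $1$ and $1.0143$ times $\sqrt{b(1-a)/(a(1-b))}$, and we determine the best constants on both sides.

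For mirror-symmetric single-peaked curves stretched along the axes of symmetry, we derive sharp upper and lower bounds on the resultant in closed form.

**Keywords** Receptive field · Orientation selectivity · Elongation · Affine covariance · Resultant · Univalent function

## 1 Introduction

Neurons in the primary visual cortex differ widely in how sharply they are tuned to orientation (Ringach et al. 2002; Goris et al. 2015). A standard summary of a tuning curve $r(\theta)$ is the length $|R|$ of its resultant

$$
R(r)=\frac{\int_0^\pi r(\theta)\,e^{2i\theta}\,d\theta}{\int_0^\pi r(\theta)\,d\theta}. \tag{1}
$$

One possible source of this diversity is that the cells are affine copies of a common prototype, stretched by different amounts.

Lindeberg (2023) worked out the effect of stretching for affine Gaussian derivatives, with the frequency of the probe optimized at each orientation. For a second-order derivative with scale parameter ratio $\kappa$, he obtained $R=\kappa/(\kappa+1)$. Moving such a cell from $R=0.1$ to $R=0.9$ therefore takes an 81-fold stretch. Other models give other numbers, so calculations for individual models cannot tell what the hypothesis of affine copies requires by itself. This suggests the following question:

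> What is the least elongation that can account for a given difference in orientation selectivity, whatever the prototype may be?

Let $K(A)\ge 1$ be the ratio of the singular values of an invertible $2\times2$ matrix $A$. For $0<a<b<1$, let $K_{\min}(a,b)$ be the infimum of $K(A)$ over all cells and matrices such that (i) the cell has a bounded, single-peaked, frequency-adapted tuning curve with $|R|=a$, and (ii) its copy under $A$ has $|R|=b$.

We will show that $\log K_{\min}(a,b)$ is the hyperbolic distance between the level sets $\{\rho_*=a\}$ and $\{\rho_*=b\}$ of the function

$$
\rho_*(z)=\frac{y\,|1+1/z|}{y+\arg z},\qquad y=\operatorname{Im}z>0. \tag{2}
$$

In terms of the odds ratio $\Omega=b(1-a)/(a(1-b))$, we then obtain

$$
\sqrt{\Omega}\;\le\;K_{\min}(a,b)\;\le\;C\sqrt{\Omega},
\qquad C=\sqrt{\frac{3+2\sqrt3}{2\pi}}=1.01429\ldots, \tag{3}
$$

and neither constant can be improved. Thus, the step from $0.1$ to $0.9$ requires at least a 9-fold stretch for every single-peaked prototype, and a 9.13-fold stretch is enough for some smooth linear receptive field.

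### 1.1 Structure of this article

Section 2 places the results in relation to earlier work, and Section 3 defines the cells and curves under study. Section 4 represents all the affine copies of a cell by one harmonic function, which yields the left inequality in (3). Section 5 solves the extremal problem and derives the right inequality.

Section 6 treats mirror-symmetric curves, including those of the Gaussian derivative and Gabor models. Section 7 shows that the adaptation of the frequency cannot be dispensed with, and Section 8 discusses the results. The optimality of the constants in (3) is proved in Appendix A.

## 2 Related work

Gaussian derivative models of receptive fields go back to Koenderink and van Doorn (1987) and Young (1987), and Gabor models to Marcelja (1980) and Jones and Palmer (1987).

The closest earlier work is by Lindeberg, who computed the dependence of the resultant on the elongation for derivatives of orders one and two and for a pointwise model of complex cells (2023), for orders up to four (2024), and for spatially integrated models of complex cells (2025). The last two papers compare the resulting histograms with the data of Goris et al. (2015); see also the review by Lindeberg (2026). Each of these results concerns a specified model. We know of no earlier bound that holds across models.

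The hyperbolic geometry of positive definite matrices has been used in vision by Chossat and Faugeras (2009). The link between Möbius maps, circular distributions and harmonic functions is familiar from the Cauchy family (McCullagh 1996).

In Section 4, the resultant length becomes the hyperbolic derivative of an analytic self-map of a half-plane. Its variation for general self-maps was bounded by Yamashita (1994). For univalent maps, the relevant inequality is due to Pick (1917), and two-point distortion theorems were developed by Ma and Minda (1997) and Roth (2002), among others. The left inequality in (3) is an application of this classical theory.

Single-peaked curves correspond to a smaller class of maps, which are convex in one direction (Robertson 1936). The exact solution for that class, and the constant $C$, are to our knowledge new. Our proof combines zero counting, as used in moment problems (Karlin and Studden 1966), with a rational identity modelled on the quadratic differentials of Schiffer's variational method (see Duren 1983). A uniform distribution with an atom at one end has appeared before, as the extremal of the skewness–kurtosis inequality for unimodal distributions on the line (Klaassen et al. 2000).

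## 3 Affine families of receptive fields and their orientation selectivity curves

### 3.1 Affine copies of an arbitrary cell

By a cell we mean any map $\mathcal N$ from images to real numbers. With $e_\theta=(\cos\theta,\sin\theta)^T$, its frequency-adapted orientation selectivity curve is

$$
r(\theta)=\sup_{\omega>0}\;\sup_{\beta}\;\bigl|\mathcal N\bigl[\sin(\omega\, e_\theta^Tx+\beta)\bigr]\bigr|.
$$

This is a function on the circle $\mathbb T=\mathbb R/\pi\mathbb Z$. We assume throughout that it is bounded and measurable, with positive integral.

The copy of the cell under $A$ is $\mathcal N_A[L]=\mathcal N[L\circ A]$. For a linear cell with kernel $T(x)$, the copy has the kernel $T(A^{-1}x)/|\det A|$. Composition with $A$ changes the wave vector $\omega e_\theta$ into $\omega A^Te_\theta$, and the supremum over $\omega$ absorbs the change in its length. The curve of the copy is therefore

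$$
r_A(\theta)=r\bigl(\arg(A^Te_\theta)\bigr). \tag{4}
$$

For $A=\operatorname{diag}(1,\kappa)$ we write $r_\kappa(\theta)=r(\arctan(\kappa\tan\theta))$. The choice $r=|\cos\theta|^m$ gives the curves of the affine Gaussian derivatives of order $m$.

Only (4) will be used below. It also holds for drifting gratings optimized over velocity, and whenever the frequency is selected by a rule that commutes with $A$. The latter covers the geometric averages of frequencies that Lindeberg (2023, 2025) uses for complex cells.

Every smooth $r\ge0$ is the curve of a linear cell. To see this, take $\hat T(\omega e_\theta)=r(\theta)\chi(\omega)$, where $\chi\ge 0$ is smooth, compactly supported in $(0,\infty)$ and has maximum 1. Then $T$ is real, smooth and rapidly decreasing.

### 3.2 Single-peaked curves and their limits

For $n-\pi\le p\le n$, let $\mathcal C(p,n)$ be the convex cone of finite measures

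$$
\mu=r\,d\theta+\gamma\,\delta_p
$$

on $\mathbb T$, where $\gamma\ge0$, and where $r\ge0$ is non-decreasing on $(n-\pi,p)$ and non-increasing on $(p,n)$. Let $\mathcal U$ consist of the non-zero members of all these cones. A curve is *single-peaked* if $r\,d\theta\in\mathcal U$. No symmetry is assumed, and a baseline is allowed.

We need two facts about this class.

(U1) *The probability measures in $\mathcal U$ form a weakly compact set.* Given a sequence, pass to a subsequence with $p_j\to p$ and $n_j\to n$. Monotonicity gives $r_j(\theta)\le1/\operatorname{dist}(\theta,p_j)$. By Helly's selection theorem, a further subsequence converges almost everywhere, and locally boundedly away from $p$, to a density with the required monotonicity. Any remaining mass collects at $p$.

(U2) *Smooth single-peaked curves are weakly dense in $\mathcal U$.* Approximate $r$ by a finite positive combination of indicators of nested closed arcs containing $p$. Replace the atom by a tall step on a short arc that contains $p$ and lies in all these arcs. Then round off the jumps.

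## 4 Orientation selectivity as a function on the hyperbolic plane

### 4.1 One harmonic function for all the affine copies

Let $\mathbb H$ be the upper half-plane, with the metric $|dz|/y$ and the distance $d$. For a finite positive measure $\mu\neq0$ on $\mathbb T$, define

$$
u(z)=\int\frac{y\,d\mu(\theta)}{|\sin\theta-z\cos\theta|^2},\qquad
F(z)=\int\frac{d\mu(\theta)}{(\sin\theta-z\cos\theta)^2},\qquad
\rho_\mu(z)=\frac{y\,|F(z)|}{u(z)}. \tag{5}
$$

In the variable $\xi=\tan\theta$, the function $u$ is $\pi$ times a Poisson integral. Moreover, $F=f'$ for an analytic function $f$ with $\operatorname{Im}f=u$. Thus, $\rho_\mu$ is the hyperbolic length of the gradient of $\log u$.

Since $\sin\theta-i\cos\theta=-ie^{i\theta}$, we have $\rho_\mu(i)=|R|$. By the triangle inequality, $\rho_\mu<1$ unless $\mu$ is a single atom.

The map in (4) acts on $\xi$ as the Möbius transformation

$$
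M_A(\xi)=\frac{A_{12}+A_{22}\,\xi}{A_{11}+A_{21}\,\xi}.
$$

It extends to an isometry of $\mathbb H$, with $z$ replaced by $\bar z$ if $\det A<0$, and every isometry arises in this way. Orthogonal matrices fix $i$, whereas $\operatorname{diag}(1,\kappa)$ sends $i$ to $i\kappa$. The singular value decomposition then gives $d(i,M_A(i))=\log K(A)$.

Poisson integrals commute with isometries, so the harmonic function of $r_A$ is $u\circ M_A$. Hence,

$$
|R(r_A)|=\rho_r(M_A(i)),\qquad \log K(A)=d(i,M_A(i)). \tag{6}
$$

For a measure, we define the copy $\mu_A$ as the measure with the harmonic function $u\circ M_A$. Its density transforms by (4), and an atom moves to the corresponding point with its mass multiplied by a positive factor. The class $\mathcal U$ is invariant under this operation, and $\rho_{\mu_A}=\rho_\mu\circ M_A$.

### 4.2 Univalence for single-peaked curves

We next recall the classical argument that $f$ is injective when $\mu\in\mathcal U$ is not constant.

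Let first $r$ be smooth. After an isometry, its peak is at $\xi=\infty$ and its trough is at $\xi=0$, so that $\xi\, r'(\xi)\ge0$. Integration by parts gives $F(z)=\int r'(\xi)(\xi-z)^{-1}d\xi$, and therefore

$$
\operatorname{Im}\bigl(zF(z)\bigr)=y\int\frac{\xi\,r'(\xi)}{|\xi-z|^2}\,d\xi>0 .
$$

The derivative of $w\mapsto f(e^w)$ thus has positive imaginary part on the convex strip $0<\operatorname{Im}w<\pi$. Integration along line segments shows that this map is injective.

The general case follows from (U2) and Hurwitz's theorem. In particular,

$$
F(z)\ne0\quad\text{for all } z\in\mathbb H \text{ and all non-constant }\mu\in\mathcal U. \tag{7}
$$

### 4.3 The rate of change of the resultant

Let $R_2$ be defined as in (1), with $e^{4i\theta}$ in place of $e^{2i\theta}$. The coordinate $\zeta=(i-z)/(i+z)$ sends $\tan\theta$ to $e^{2i\theta}$. In this coordinate,

$$
u/u(i)=\operatorname{Re}h,\qquad h(\zeta)=1+2\bar R\,\zeta+2\bar R_2\,\zeta^2+\cdots. \tag{8}
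$$

The function $g=(h-1)/(h+1)=\bar R\,\zeta+(\bar R_2-\bar R^2)\,\zeta^2+\cdots$ maps the unit disc into itself, and

$$
\rho_\mu=\frac{(1-|\zeta|^2)\,|g'|}{1-|g|^2}=\bigl|\bar R+2(\bar R_2-\bar R^2)\,\zeta\bigr|+O(|\zeta|^2).
$$

The line element at $\zeta=0$ is $2|d\zeta|$. The hyperbolic gradient of $\rho_\mu$ at $i$ therefore has length $|R_2-R^2|$.

Pick's (1917) theorem states that an injective analytic self-map $g=g_1\zeta+g_2\zeta^2+\cdots$ of the unit disc satisfies $|g_2|\le2|g_1|(1-|g_1|)$. It applies by Section 4.2, and invariance extends the conclusion from $i$ to every point. If $\mu\in\mathcal U$ is neither constant nor a single atom, then

$$
|\nabla\Lambda_\mu|\le2,\qquad\text{where }\Lambda_\mu=\log\frac{\rho_\mu}{1-\rho_\mu}. \tag{9}
$$

Together with (6), this proves $K_{\min}(a,b)\ge\sqrt\Omega$.

## 5 The least elongation for general single-peaked curves

### 5.1 Determination of the extremal shape

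Consider the plateau with a spike at one edge

$$
\mu_*=\mathbf 1_{(\pi/2,\,\pi)}\,d\theta+\delta_{\pi/2}.
$$

For this measure, (5) gives $u=y+\arg z$ and $F=1+1/z$. Hence $f=z+\log z$, and $\rho_{\mu_*}$ is the function $\rho_*$ in (2).

Fix two points $z_0\ne z_1$ in $\mathbb H$, with imaginary parts $y_0$ and $y_1$, and a number $0<a<1$. We study the problem

$$
\text{maximize }\rho_\mu(z_1)\quad\text{over }\mu\in\mathcal U\text{ with }\rho_\mu(z_0)\le a. \tag{10}
$$

**Step I: Existence.** The quantities $\rho_\mu(z_j)$ are weakly continuous in $\mu$ and independent of its normalization. By (U1), a maximizer $\mu=r\,d\theta+\gamma\delta_p$ exists.

The curve $1+\varepsilon\cos2\theta$ is admissible for small $\varepsilon>0$, so the maximum is positive. Hence $\mu$ is not constant, and (7) applies. Since $a<1$, it is not a single atom either. Fix any cone $\mathcal C(p,n)$ that contains $\mu$.

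**Step II: Multipliers.** The first variation of $\log\rho_\mu(z_j)$ is given by integration against

$$
\psi_j(\theta)=\operatorname{Re}\frac1{F(z_j)(\sin\theta-z_j\cos\theta)^2}
-\frac{y_j}{u(z_j)\,|\sin\theta-z_j\cos\theta|^2},
$$

and $\int\psi_j\,d\mu=0$.

The function $\psi_j\cos^2\theta$ is rational in $\xi$, with double poles exactly at $z_j$ and $\bar z_j$. Therefore $\psi_0$ and $\psi_1$ are linearly independent. Each $\psi_j$ is a quadratic form in $(\cos\theta,\sin\theta)$ divided by a positive function, so it has at most two zeros on $\mathbb T$. Zeros will always be counted with multiplicity.

Take $\nu\in\mathcal C(p,n)$ and a smooth vector field $X$ on $\mathbb T$, with flow $\phi_t$. For $t\ge0$, form $\mu+t\nu$, move its atom by $\phi_t$, and compose its density with $\phi_t^{-1}$. The result lies in $\mathcal U$. The derivative of $\log\rho(z_j)$ along this path at $t=0$ is

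$$
D_j=\int\psi_j\,d\nu+\gamma\,\psi_j'(p)X(p)+\int(\psi_jX)'\,r\,d\theta .
$$

The pairs $(D_0,D_1)$ form a convex cone. By maximality, this cone does not meet the open quadrant $D_0<0<D_1$. Separation gives $\lambda_0,\lambda_1\ge0$, not both zero, such that $\lambda_1D_1-\lambda_0D_0\le0$ on the cone.

The real-analytic function $\psi=\lambda_1\psi_1-\lambda_0\psi_0$ does not vanish identically. Since $X$ may be replaced by $-X$, it satisfies

$$
\int\psi\,d\mu=0,\qquad \int\psi\,d\nu\le0\quad\text{for all }\nu\in\mathcal C(p,n), \tag{11}
$$

$$
\gamma\,\psi'(p)X(p)+\int(\psi X)'\,r\,d\theta=0\quad\text{for all }X. \tag{12}
$$

**Step III: The density is a step function.** Let $\Psi(\theta)=\int_p^\theta\psi$. Test (11) with $\delta_p$ and with the indicators of intervals that have one end at $p$. This gives

$$
\psi(p)\le0,\qquad \Psi\ge0\text{ on }[n-\pi,p],\qquad\Psi\le0\text{ on }[p,n].
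$$

Up to a null set, the level set $\{r>t\}$ is an interval $(s_t^-,s_t^+)$ with $n-\pi\le s_t^-\le p\le s_t^+\le n$. Consequently,

$$
0=\int\psi\,d\mu=\gamma\,\psi(p)+\int_0^\infty\bigl(\Psi(s_t^+)-\Psi(s_t^-)\bigr)\,dt .
$$

All the terms on the right are non-positive, so

$$
\gamma\,\psi(p)=0,\qquad\Psi(s_t^-)=\Psi(s_t^+)=0\quad\text{for almost every }t. \tag{13}
$$

The non-constant analytic function $\Psi$ has finitely many zeros in $[n-\pi,n]$. Hence $r$ is a step function with finitely many jumps.

Let $J_s$ be the jump of $r$ at $s\in\mathbb T$. Let $S$ be the set of jump points, together with $p$ if $\gamma>0$. Equation (12) now reads

$$
\gamma\,\psi'(p)X(p)=\sum_sJ_s\,\psi(s)X(s).
$$

Since $X$ is arbitrary, and in view of (13),

$$
\psi=0\text{ on }S,\qquad\text{and}\qquad\psi'(p)=0\text{ if }\gamma>0. \tag{14}
$$

**Step IV: The function $\psi$ has at most four zeros.** This is clear if $\lambda_0\lambda_1=0$, so let both multipliers be positive. A rotation of the image shifts $\psi$ and moves $z_0$ and $z_1$ by an isometry. We may thus assume that $\pi/2\notin S$.

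Put $Q_j(\xi)=(\xi-z_j)(\xi-\bar z_j)$ and $P_j=y_j/Q_j$. Then

$$
\tilde\psi(\xi):=\psi(\theta)\cos^2\theta=\frac{\Pi(\xi)}{Q_0(\xi)^2\,Q_1(\xi)^2},
$$

where $\Pi$ is a real polynomial of degree at most six. The zeros of $\psi$ on $\mathbb T$ are those of the binary sextic form $\cos^6\theta\;\Pi(\tan\theta)$. It suffices to show that $\Pi$ has a pair of non-real roots.

By Step III, $F$ is the real rational function

$$
F(\xi)=\sum_{s\in S}\frac{J_s}{\tan s-\xi}+\frac{\gamma}{(\sin p-\xi\cos p)^2}.
$$

It is $O(\xi^{-2})$ at infinity, because the jumps sum to zero.

Consider the product $G=\tilde\psi F$. It is $O(\xi^{-4})$ at infinity, and by (14) it has no real poles. Its leading terms at $z_1$ and $z_0$ are $\tfrac12\lambda_1(\xi-z_1)^{-2}$ and $-\tfrac12\lambda_0(\xi-z_0)^{-2}$, while that of $P_j^2$ at $z_j$ is $-\tfrac14(\xi-z_j)^{-2}$. The same holds at the conjugate points.

It follows that $(G+2\lambda_1P_1^2-2\lambda_0P_0^2)\,Q_0Q_1$ is a bounded polynomial, and hence a constant. For some real $c$, therefore,

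$$
\tilde\psi\,F=2\lambda_0P_0^2+c\,P_0P_1-2\lambda_1P_1^2. \tag{15}
$$

Since $\lambda_0\lambda_1>0$, the polynomial $2\lambda_0+c\tau-2\lambda_1\tau^2$ has a negative root $-\tau_0$. The right side of (15) thus has the factor

$$
P_1+\tau_0P_0=\frac{y_1Q_0+\tau_0\,y_0Q_1}{Q_0Q_1}.
$$

The numerator is a real quadratic that is positive on $\mathbb R$, so it has a root $\eta\in\mathbb H$. This root differs from $z_0$ and $z_1$, because $Q_0$ and $Q_1$ have no common root.

By (7), $F(\eta)\ne0$. Equation (15) then forces $\Pi(\eta)=\Pi(\bar\eta)=0$, as required.

**Step V: Counting the zeros.** Let $N\ge1$ be the number of points in $S$. By (13) and $\Psi(p)=0$, each of them has a representative in $[n-\pi,n]$ at which $\Psi$ vanishes. Rolle's theorem gives $N-1$ zeros of $\psi$ between these representatives, none of which is in $S$.

With (14), the function $\psi$ has at least $2N-1$ zeros, and at least $2N$ if $\gamma>0$. Step IV gives $N\le2$. A step function on a circle cannot have exactly one jump, so three cases remain. In them, $I$ is a proper arc and $\alpha>0$:

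- (a) $\mu=\alpha\,d\theta+\gamma\delta_p$, with $\gamma>0$;
- (b) $\mu=(\alpha_0+\alpha\mathbf 1_I)\,d\theta$, with $\alpha_0\ge0$;
- (c) $\mu=(\alpha_0+\alpha\mathbf 1_I)\,d\theta+\gamma\delta_p$, with $\alpha_0\ge0$, $\gamma>0$ and $p$ an end point of $I$.

In case (a), equations (13) and (14) give $\psi(p)=\psi'(p)=\int_{\mathbb T}\psi=0$. In case (b), they show that $\psi$ vanishes at both ends of $I$ and that $\int_I\psi=0$.

In either case, these three linear conditions do not depend on which cone containing $\mu$ was chosen. They force at least three zeros, so $\psi_0$ does not satisfy them. The pairs $(\lambda_0,\lambda_1)$ that do satisfy them thus lie on one line through the origin. Hence $\psi$ is the same for all the cones containing $\mu$, up to a positive factor.

In case (a), we may choose any $n\in(p,p+\pi)$, and (13) gives $\int_p^n\psi=0$ for all these $n$. In case (b), we may choose any $p\in I$, and the integral of $\psi$ from $p$ to the right end of $I$ vanishes for all these $p$. Both conclusions make $\psi$ vanish on an arc, which is impossible.

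In case (c), suppose that $\alpha_0>0$. The level sets for $t<\alpha_0$ are then all of $(n-\pi,n)$, so $\Psi$ is periodic by (13). Rolle's theorem gives a zero of $\psi$ in each of the two open arcs between the points of $S$. With (14), this makes five zeros, contrary to Step IV. Hence $\alpha_0=0$.

Finally, an isometry sends $p$ to $\pi/2$ and $I$ to $(\pi/2,\pi)$. After that, $u=\alpha\arg z+\gamma'y$ with $\gamma'>0$, and a dilation of $z$ makes the two coefficients equal.

**Result 1.** *For all $z_0\ne z_1$ and $0<a<1$, the maximum in (10) is attained, and every maximizer is a positive multiple of an affine copy of $\mu_*$.*

### 5.2 Resulting expression for the least elongation

Let $d_*(a,b)$ be the distance between the sets $\{\rho_*=a\}$ and $\{\rho_*=b\}$.

Suppose that $r$ is single-peaked, with $|R(r)|=a$ and $|R(r_A)|=b$. Apply Result 1 with $z_0=i$ and $z_1=M_A(i)$. It gives two points at the distance $\log K(A)$, with $\rho_*\le a$ at one and $\rho_*\ge b$ at the other. The geodesic segment between them meets both level sets. Hence $\log K(A)\ge d_*(a,b)$.

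For the converse, we first note that $\rho_*$ has no critical point. Along the vector field $1/F=z/(z+1)$, the function $u=\operatorname{Im}f$ is constant, and the derivative of $\log\rho_*$ is

$$
\frac{\operatorname{Im}(1/F)}{y}+\operatorname{Re}\frac{F'}{F^2}
=\frac1{|z+1|^2}-\operatorname{Re}\frac1{(z+1)^2}=\frac{2y^2}{|z+1|^4}>0 .
$$

For every $\varepsilon>0$, there are thus two points at a distance less than $d_*(a,b)+\varepsilon$, with $\rho_*<a$ at one and $\rho_*>b$ at the other. By (U2), the same strict inequalities hold for $\rho_r$, for some smooth single-peaked curve $r$.

The segment between the two points contains points where $\rho_r=a$ and $\rho_r=b$. Replace $r$ by an affine copy, so that the first of these is $i$. Then (6) gives a matrix $A$ with $|R(r_A)|=b$ and $\log K(A)<d_*(a,b)+\varepsilon$. By Section 3.1, the curve $r$ belongs to a smooth linear receptive field. This proves

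$$
\log K_{\min}(a,b)=d_*(a,b). \tag{16}
$$

### 5.3 A closed-form upper bound

Along a unit-speed geodesic, define the *deficit* as $\int(2-\dot\Lambda)\,dt$. By (9), the integrand is non-negative. We compute the deficit for $\mu_*$ along the complete geodesic from $-1$ to a point $\xi>0$,

$$
z(t)=\frac{\xi-1}2+\frac{\xi+1}2\,(\tanh t+i\operatorname{sech}t),
$$

on which $y\sim(\xi+1)e^{-|t|}$ as $|t|\to\infty$.

As $t\to-\infty$, we have $|z+1|\sim y$ and $\arg z\to\pi$. Hence $\rho_*\sim(\xi+1)^2e^{2t}/\pi$.

Near the positive real axis, Taylor expansion of $f=z+\log z$ gives

$$
1-\rho_*(x+iy)=y^2\Bigl(\frac{f'''}{3f'}-\frac{f''^{\,2}}{2f'^{\,2}}\Bigr)(x)+O(y^4)
=\frac{(4x+1)\,y^2}{6x^2(x+1)^2}+O(y^4).
$$

As $t\to+\infty$, therefore, $1-\rho_*\sim(4\xi+1)e^{-2t}/(6\xi^2)$.

The deficit is the limit of $\Lambda-2t$ at $-\infty$ minus its limit at $+\infty$, that is,

$$
\Delta(\xi)=\log\frac{(\xi+1)^2(4\xi+1)}{6\pi\xi^2}. \tag{17}
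$$

This expression is smallest at $\xi=(1+\sqrt3)/2$, where it equals $2\log C$.

On that geodesic, $\rho_*$ runs from 0 to 1, so there are $t_0<t_1$ at which it takes the values $a$ and $b$. The deficit of this segment is $2(t_1-t_0)-\log\Omega$, and it cannot exceed the deficit of the whole geodesic. By (16), $K_{\min}(a,b)\le C\sqrt\Omega$.

**Result 2 (summary of the main result).** *Let $0<a<b<1$. For cells with bounded, single-peaked, frequency-adapted curves, the least elongation is given by (16) and satisfies (3). The infimum is unchanged if only smooth linear receptive fields are allowed. The ratio $K_{\min}(a,b)/\sqrt\Omega$ tends to $1$ as $a\to1$, and to $C$ as $(a,b)\to(0,1)$.*

The two limits are proved in Appendix A.

## 6 Analysis for mirror-symmetric curves stretched along their axes

### 6.1 Sharp bounds on the resultant

Let $r$ be even, non-constant, and non-increasing on $[0,\pi/2]$. It is then a positive mixture of rectangles $\mathbf 1_{[-w,w]}$. Such a rectangle has the resultant

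$$
R_{\rm rect}(w)=\frac{\sin2w}{2w},
$$

which decreases from 1 to 0 on $(0,\pi/2)$. Let $w(R)$ denote the inverse function. The resultant $R(\kappa)=R(r_\kappa)$ is real and lies in $(0,1)$.

Put $t=\log\kappa$. The point $z=ie^\tau$ corresponds to $\zeta=-\tanh(\tau/2)$. Expanding (8) for the curve $r_\kappa$ to second order in $\tau$ gives

$$
R=-\frac{d}{dt}\log u(ie^t),\qquad \dot R=R^2-R_2. \tag{18}
$$

To bound $R_2$, we use the following consequence of the mixture representation: if $\int_0^\theta q\ge0$ for all $\theta\in[0,\pi/2]$, then $\int_0^{\pi/2}q\,r_\kappa\,d\theta\ge0$.

For $q=\cos2\theta-\cos4\theta$, the primitive is $\tfrac12\sin2\theta\,(1-\cos2\theta)\ge0$. Hence $R_2\le R$, and $\dot R\ge-R(1-R)$.

Next, let $w=w(R)$ and $q=(\cos2\theta-\cos2w)(\cos2\theta-c)$, where $c\in(\cos2w,1)$ is chosen so that $\int_0^wq=0$. The successive signs of $q$ are $+,-,+$, with the second change at $w$, so its primitive is non-negative.

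The mean of $q$ under a normalized curve is $R_2/2$ plus an affine function of $R$. It vanishes for the rectangle of half-width $w$, which has the same $R$ as $r_\kappa$. Therefore

$$
R_2\ge\frac{\sin4w}{4w}=R\cos2w,\qquad\text{so}\qquad \dot R\le R\,(R-\cos2w).
$$

Since $R_{\rm rect}'(w)=(\cos2w-R)/w<0$, this says that $\frac d{dt}\log\tan w\ge-1$. Integrating the two differential inequalities gives the following bounds.

**Result 3.** *Let $r$ be even, non-constant and non-increasing on $[0,\pi/2]$, with resultant $a$. For all $\kappa\ge1$,*

$$
\frac{a}{a+\kappa(1-a)}\;\le\;R(\kappa)\;\le\;R_{\rm rect}\Bigl(\arctan\frac{\tan w(a)}{\kappa}\Bigr). \tag{19}
$$

*Both bounds are sharp.*

Indeed, a rectangle gives equality on the right. The left bound is approached by a narrow peak on a constant baseline. In the limit, $u(i\kappa)$ is proportional to $1-a+a/\kappa$, and (18) gives equality.

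By (19), raising the resultant from $a$ to $b$ requires either a lengthening by a factor of at least

$$
K_{\rm sym}(a,b)=\frac{\tan w(a)}{\tan w(b)},
$$

or a shortening by a factor of at least $\Omega$. The first factor is the smaller one. For rectangles, the logarithm of the odds grows at the rate $(R-\cos2w)/(1-R)$, which is at least 1 because $\tan w\ge w$.

### 6.2 The affine Gaussian derivative and the affine Gabor models

The left bound in (19) shows that elongation can lower the resultant. A sufficient condition against this follows from

$$
u(ie^t)=\int_{\mathbb R}\operatorname{sech}(s-t)\;r(\arctan e^s)\,ds .
$$

A convolution of log-concave functions is log-concave (Prékopa 1973). By (18), $R(\kappa)$ is therefore non-decreasing whenever $r(\arctan e^s)$ is log-concave in $s$. For $r=|\cos\theta|^m$, this function is $(1+e^{2s})^{-m/2}$, so the condition holds for every $m>0$.

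Suppose instead that $r$ is continuous and $r(\pi/2)>0$. Then $r_\kappa$ tends boundedly to the constant $r(\pi/2)$ away from $\theta=0$, and $R(\kappa)\to0$ as $\kappa\to\infty$. This applies to the even Gabor function, whose frequency-adapted curve is bounded below by $\hat T(0)>0$. There is no conflict with the narrowing reported for that model by Lindeberg (2023), who probed it at a fixed frequency.

### 6.3 Comparison between the classes of curves

If the single-peak assumption is dropped, Pick's inequality is replaced by $|R_2-R^2|\le1-|R|^2$. This holds because $R_2-R^2$ is the mean of $(e^{2i\theta}-R)^2$. Integration gives Yamashita's (1994) bound, in the form

$$
\log K\ge\operatorname{artanh}b-\operatorname{artanh}a .
$$

It is approached by two narrow peaks at right angles, since $\delta_0+\delta_{\pi/2}$ has $\rho(ie^t)=|\tanh t|$.

| Change in resultant length | Arbitrary curves | Single-peaked curves | Symmetric single-peaked curves, stretched along the axes | Second-order Gaussian derivative |
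|---|---|---|---|---|
| 0.3 to 0.7 | 1.75 | 2.33–2.37 | 2.84 | 5.44 |
| 0.2 to 0.8 | 2.45 | 4.00–4.06 | 5.63 | 16 |
| 0.1 to 0.9 | 3.94 | 9.00–9.13 | 16.5 | 81 |

**Table 1.** The least relative elongation in each class. The intervals are the bounds (3), and the last column equals $\Omega$.

## 7 Analysis without adaptation of the frequency of the probe

No bound like (3) holds if the frequency is optimized at the preferred orientation only and then kept fixed.

Let $r$ be a smooth curve of the type in Section 6.1. Let $\chi$ be a smooth even bump that is supported in $[-1,1]$, decreasing on $[0,1]$, and has $\chi(0)=1$. For $N\ge2$, consider the linear cell

$$
\hat T(\omega e_\theta)=r(\theta)\,\chi\bigl(N(\omega-1)\bigr).
$$

Its copy under $\operatorname{diag}(1,\kappa)$ has the preferred frequency $\omega=1$ at $\theta=0$. At that frequency, its curve is

$$
r_\kappa(\theta)\;\chi\Bigl(N\bigl(\sqrt{\cos^2\theta+\kappa^2\sin^2\theta}-1\bigr)\Bigr).
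$$

For $\kappa=1$ this equals $r$. For any fixed $\kappa>1$, it is single-peaked, and its support shrinks to $\theta=0$ as $N\to\infty$, so its resultant tends to 1. With this probe, an arbitrarily small stretch can thus turn broad tuning into arbitrarily sharp tuning.

## 8 Summary and discussion

With a frequency-adapted probe, the resultant lengths of all the affine copies of a cell are encoded in one positive harmonic function. For single-peaked curves, this has allowed us to determine exactly the least elongation behind a given change in the resultant length. To within $1.43\,\%$, it is the square root of the ratio between the two values of $|R|/(1-|R|)$.

The quantity $K(A)$ is a relative elongation between two cells. It also bounds their individual shapes, if the cells have envelopes with covariance matrices related by $\Sigma'=A\Sigma A^T$. In that case $A=\Sigma'^{1/2}O\,\Sigma^{-1/2}$ with $O$ orthogonal, so $K(A)$ is at most the product of the two axis ratios. One of the two cells must then have an axis ratio of at least $\Omega^{1/4}$.

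These bounds give a test of the hypothesis that a group of cells consists of affine copies of one single-peaked prototype, without fitting any receptive field model. The test has two main limitations: (i) it requires the frequency to be optimized at every orientation, and (ii) it does not constrain differences between distinct prototypes, such as derivatives of different orders or cells with different output non-linearities.

The extremal shape in Result 1 is a limiting case and is not proposed as a model of a neuron. Table 1 indicates that further assumptions on the shape can raise the required elongation considerably. We have not determined the exact bound for narrower classes, such as the log-concave curves in Section 6.2.

## A Appendix: Optimality of the constants

### A.1 The lower constant

Rectangles are single-peaked, so $K_{\min}\le K_{\rm sym}$. As $w\to0$, we have $1-R_{\rm rect}(w)\sim\tfrac23\tan^2w$. Hence $K_{\rm sym}(a,b)/\sqrt\Omega\to1$ as $a\to1$, uniformly over $b\in(a,1)$. By the left inequality in (3), the same holds for $K_{\min}$.

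### A.2 The upper constant

Let $a_j\to0$ and $b_j\to1$. By (3), we may pass to a subsequence along which $2\log(K_{\min}/\sqrt\Omega)$ tends to some $\Delta\le2\log C$. We must show that $\Delta\ge2\log C$.

**Step I: A limiting geodesic.** By (16), there are geodesic segments from $\{\rho_*=a_j\}$ to $\{\rho_*=b_j\}$ whose deficits tend to $\Delta$. Each segment contains a point where $\rho_*=1/2$. By (9), the distances from this point to both ends tend to infinity.

Move this point to $i$ by an isometry, so that the segment runs upwards along the imaginary axis. After normalization, $\mu_*$ becomes a probability measure $\alpha_j\mathbf 1_{I_j}d\theta+\gamma_j\delta_{p_j}$, with $p_j$ an end point of $I_j$.

A subsequence converges weakly to some $\mu$ with $\rho_\mu(i)=1/2$. This limit is neither constant nor a single atom. In particular, the lengths of the arcs $I_j$ stay away from zero. Therefore $\mu$ is either (i) a rectangle, (ii) a constant plus an atom, or (iii) a multiple of an affine copy of $\mu_*$.

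The deficit of a bounded segment depends only on its length and on the values of $\Lambda$ at its ends, so it passes to the limit. Hence the deficit of $\mu$ along the whole imaginary axis is at most $\Delta$. Since it is finite,

$$
\rho_\mu(ie^t)\asymp e^{2t}\quad(t\to-\infty),\qquad 1-\rho_\mu(ie^t)\asymp e^{-2t}\quad(t\to+\infty). \tag{20}
$$

**Step II: Exclusion of the degenerate limits.** Up to an isometry, case (i) has $\rho=\sin(\arg z)/\arg z\ge y/(\pi|z|)$, and case (ii) has $\rho=y/(1+y)$.

Both $\log(y/|z|)$ and $\log y$ are 1-Lipschitz in the hyperbolic metric. Along any geodesic, $\rho$ is thus bounded below by a positive multiple of $e^{-|t|}$. This contradicts (20), so case (iii) holds.

**Step III: The end points.** We now have a complete geodesic along which $\rho_*$ behaves as in (20). By (2) and Section 5.3, the behaviour of $\rho_*$ along a geodesic ray with end point $\xi$ is:

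- $\rho_*\asymp e^{-2|t|}$ for $\xi=-1$;
- $\rho_*\asymp e^{-|t|}$ for all other $\xi<0$;
- $\rho_*\to2/\pi$ for $\xi=0$;
- $1-\rho_*\asymp e^{-2|t|}$ for $0<\xi<\infty$;
- $1-\rho_*\asymp e^{-|t|}$ for $\xi=\infty$.

The geodesic must therefore run from $-1$ to some finite $\xi>0$. By (17), its deficit is at least $2\log C$. Hence $\Delta\ge2\log C$, which completes the proof of Result 2.

## References

P. Chossat and O. Faugeras. Hyperbolic planforms in relation to visual edges and textures perception. *PLoS Computational Biology*, 5(12):e1000625, 2009.

P. L. Duren. *Univalent Functions*. Springer, 1983.

R. L. T. Goris, E. P. Simoncelli and J. A. Movshon. Origin and function of tuning diversity in macaque visual cortex. *Neuron*, 88:819–831, 2015.

J. Jones and L. Palmer. An evaluation of the two-dimensional Gabor filter model of simple receptive fields in cat striate cortex. *Journal of Neurophysiology*, 58:1233–1258, 1987.

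S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

C. A. J. Klaassen, P. J. Mokveld and B. van Es. Squared skewness minus kurtosis bounded by 186/125 for unimodal distributions. *Statistics & Probability Letters*, 50:131–135, 2000.

J. J. Koenderink and A. J. van Doorn. Representation of local geometry in the visual system. *Biological Cybernetics*, 55:367–375, 1987.

T. Lindeberg. Orientation selectivity properties for the affine Gaussian derivative and the affine Gabor models for visual receptive fields. arXiv:2304.11920, 2023.

T. Lindeberg. Do the receptive fields in the primary visual cortex span a variability over the degree of elongation of the receptive fields? arXiv:2404.04858, 2024.

T. Lindeberg. Orientation selectivity properties for integrated affine quasi quadrature models of complex cells. arXiv:2503.21611, 2025.

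T. Lindeberg. Covariant visual operations in deep networks and modelling of biological vision. arXiv:2611.37089, 2026.

W. Ma and D. Minda. Two-point distortion theorems for bounded univalent functions. *Annales Academiae Scientiarum Fennicae Mathematica*, 22:425–444, 1997.

S. Marcelja. Mathematical description of the responses of simple cortical cells. *Journal of the Optical Society of America*, 70:1297–1300, 1980.

P. McCullagh. Möbius transformation and Cauchy parameter estimation. *Annals of Statistics*, 24:787–808, 1996.

G. Pick. Über die konforme Abbildung eines Kreises auf ein schlichtes und zugleich beschränktes Gebiet. *Sitzungsberichte der Kaiserlichen Akademie der Wissenschaften in Wien*, 126:247–263, 1917.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

D. L. Ringach, R. M. Shapley and M. J. Hawken. Orientation selectivity in macaque V1: Diversity and laminar dependence. *Journal of Neuroscience*, 22:5639–5651, 2002.

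M. S. Robertson. Analytic functions star-like in one direction. *American Journal of Mathematics*, 58:465–472, 1936.

O. Roth. A distortion theorem for bounded univalent functions. *Annales Academiae Scientiarum Fennicae Mathematica*, 27:257–272, 2002.

S. Yamashita. The Pick version of the Schwarz lemma and comparison of the Poincaré densities. *Annales Academiae Scientiarum Fennicae, Series A I Mathematica*, 19:291–322, 1994.

R. A. Young. The Gaussian derivative model for spatial vision: I. Retinal mechanisms. *Spatial Vision*, 2:273–293, 1987.
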